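# Universal learning thresholds for fully-connected networks on group-invariant tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sample complexity separations between group convolutional networks (G-CNNs) and fully connected networks (FCNs) rest on specially chosen targets. We prove lower bounds for *every* invariant target and determine how they depend on the group. Let $G$ permute the $n$ input coordinates transitively, and let $D$ be the smallest dimension of a nontrivial irreducible component of this action. On Gaussian inputs, an FCN of any width and depth, trained by SGD on $m\le (n-2)D/64$ samples, improves by at most $3\sqrt m/(n-2)$ on the best predictor that sees only the sum and norm of the input. On exchangeable Boolean inputs, with SGD or Adam, the improvement over the best function of the sum is $O(n^{-1/2})$ up to $cn$ samples, and a constant improvement requires $\Omega(n\log(1+D))$ samples. For every large finite group acting on itself, the thresholds $nD$ and $n\log(1+D)$ are optimal among algorithms with the symmetries of FCN training. A G-CNN with a bounded receptive field needs only $O(1)$ samples for any target that it represents.

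## 1 Introduction

G-CNNs [6] are built on the belief that a network which ignores the symmetry of a task must pay for it in data. The standard way to prove this is due to Ng [21]: FCN training has symmetries of its own, and the data must break them. Li, Zhang and Arora [18] used this idea to construct tasks that cost $\Omega(n)$ samples under Adam and $\Omega(n^2)$ under SGD. Further tasks appear in [17, 26]. Kiani and Nguyen [16] brought the method to general groups, with an $O(1)$ versus $\Omega(n)$ gap for a coset equality function on a specially designed distribution. They asked how the gap depends on the group and the target, and whether it persists on natural distributions.

Results for broad families of targets have restricted the learner instead, for instance to kernel methods [19] or noisy population gradient descent [1]. Recent work [25] treats online SGD on symmetric multi-index models. In particular models with a sign symmetry, such as parity machines [13] and phase retrieval [20], nothing is learned below a critical sample size. To our knowledge, no sample lower bound was known to follow from the invariance of the task alone.

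Here, we show that invariance alone forces such a delay. Below a threshold, an FCN does essentially no better than a predictor that ignores the arrangement of the coordinates. We assume nothing about the smoothness, degree or label noise of the target, or about the size and training time of the network. The threshold is set by the parameter $D$, which Gowers [11] used to measure the quasirandomness of a group.

## 2 Notation and problem setting

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $\mathrm{sign}(0)=1$. A finite group $G$ permutes the $n$ coordinates transitively. In the *regular* action, the coordinates are the elements of $G$ and are permuted by left multiplication. An orthogonal matrix $U$ acts on functions by $(Uv)(\boldsymbol x)=v(U^{-1}\boldsymbol x)$. Norms of functions are taken in $L^2$ of the input law. Matrix norms are Frobenius unless marked otherwise, and $P_W$ is the orthogonal projection onto $W$.

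**Definition 2.1** (Minimal degree). $D$ is the smallest dimension of a nontrivial irreducible subrepresentation of $\mathbb C^n$.

Always $D\le n-1$. For the regular action, $D$ is the smallest degree of a nontrivial irreducible representation of $G$, and $D^2\le n-1$. If $B$ is positive semidefinite, commutes with $G$, and satisfies $B\mathbf 1=0$, then

$$\|B\|_{\rm op}\le \mathrm{tr}(B)/D. \tag{1}$$

Indeed, the eigenspace of a nonzero eigenvalue is a subrepresentation orthogonal to $\mathbf 1$, so it has dimension at least $D$.

**Target function** A task is a law of $(\boldsymbol x,y)$ with $y\in\{\pm1\}$. Its target is $f(\boldsymbol x)=\mathbb E[y\mid \boldsymbol x]$. The task is *invariant* if $gf=f$ for all $g\in G$. A predictor $h$ with values in $[-1,1]$ is read as the mean of a randomized classifier, so its error is $\mathrm{err}(h)=(1-\langle f,h\rangle)/2$.

**Distribution** We consider two settings, each with a group $G_A$ that preserves the input law.

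- *Gaussian:* $\boldsymbol x\sim N(0,I_n)$, and $G_A\cong SO(n-1)$ consists of the rotations fixing $\mathbf 1$.
- *Boolean:* $\boldsymbol x\in\{\pm1\}^n$ has any exchangeable law, such as the uniform one, and $G_A=S_n$.

Write $v_0$ for the average of $Uv$ over Haar-random $U\in G_A$. In the Gaussian setting $v_0$ depends only on $\sum_i x_i$ and $\|\boldsymbol x\|$. In the Boolean setting it depends only on $\sum_i x_i$. The best predictor of this form has the *baseline error* $\mathrm{err}_0=(1-\mathbb E|f_0|)/2$.

**Definition 2.2** (Algorithmic equivariance). Let $h_S(\boldsymbol x)$ be the prediction of an algorithm trained on a dataset $S$, averaged over its internal randomness. The algorithm is *equivariant* if $h_{US}=Uh_S$ for all $U\in G_A$, where $U$ acts on the inputs in $S$. Its *advantage* with $m\ge1$ i.i.d. samples is

$$\mathrm{adv}(m)=\mathrm{err}_0-\mathbb E\,\mathrm{err}(h_S).$$

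**FCN structure** Width, depth, activation, loss and training time are arbitrary. With i.i.d. first-layer weights, training by SGD, AdaGrad or Adam is equivariant to permutations. With i.i.d. centered Gaussian weights, SGD is equivariant to all orthogonal matrices, also with momentum and weight decay [18, 16]. We use no other property of FCNs.

**G-CNN structure** For the regular action, we take the signs of the inputs and apply any number of group convolution layers with total receptive field $F\subset G$. Average pooling and a linear threshold follow. Whatever the number of channels, the output has the form

$$\mathrm{sign}\Big(\sum_{g\in G}\phi\big((\mathrm{sign}\,x_{gu})_{u\in F}\big)\Big),\qquad \phi:\{\pm1\}^F\to\mathbb R. \tag{2}$$

## 3 Main results

Our main results are the two lower bounds for all invariant tasks, Theorems 3.7 and 3.11. Theorem 3.12 shows that their dependence on the group is optimal. We begin with the elementary G-CNN side of the separation.

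### 3.1 G-CNN learns its targets with $O(1)$ samples

**Lemma 3.1.** *For a class of VC dimension $p$, empirical risk minimization has expected error within $C\sqrt{p/m}$ of the best in the class. If the class is closed under a compact group of orthogonal matrices, an algorithm equivariant to that group has the same guarantee.*

*Proof.* The first claim is standard and holds for every distribution [24]. For the second, draw $U$ from Haar measure, train on $US$, and predict at $U\boldsymbol x$. □

**Theorem 3.2.** *Empirical risk minimization over G-CNNs with receptive field $F$ has expected excess error at most $C\sqrt{2^{|F|}/m}$.*

*Proof.* The sum in (2) is linear in $\phi$, so the VC dimension is at most $2^{|F|}$. □

Such targets can be far from the baseline. For a subgroup $H$, define the *coset majority function*

$$f_H(\boldsymbol x)=\mathrm{sign}\Big(\sum_{T\in G/H}\ \prod_{g\in T}\mathrm{sign}\,x_g\Big).$$

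It has the form (2) with $F=H$. When $|H|=2$, it asks whether at least half of the cosets pass the equality test of [16].

**Lemma 3.3.** *Let $|H|\ge2$ and $K=[G:H]\ge2$. For uniform Boolean or Gaussian inputs, $f_H$ has $\mathrm{err}_0\ge\max\{1/15,\ 1/2-C/\sqrt K\}$.*

*Proof.* Take uniform inputs. The $K$ coset products are independent uniform signs. Let $W_k$ be the Fourier weight of $f_H$ at degree $k$ in these signs. The coefficients of degree $0$ and $K$ are bounded by an atom of a sum of $K$ and $K-1$ signs, respectively. Hence $W_0,W_K\le\min\{1/4,C/K\}$.

Averaging over $S_n$ multiplies $W_k$ by $\binom Kk/\binom{K|H|}{k|H|}\le\binom Kk^{-1}$. So $\|(f_H)_0\|^2\le\min\{3/4,C/K\}$, which gives the claim. The Gaussian case follows because taking signs commutes with permutations and baseline predictors are permutation invariant. □

### 3.2 FCN requires $\Omega(nD)$ samples on Gaussian inputs

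We first reduce the lower bound to concentration of the overlap $\langle Uv,v\rangle$ between a function and a random rotation of it. This is a second moment argument of a familiar kind [20, 23], and it applies in both settings.

**Lemma 3.4.** *For every invariant task there is a $G$-invariant function $v$ with $v_0=0$ and $\|v\|\le1$ such that every equivariant algorithm satisfies*

$$\mathrm{adv}(m)\le\Big(\frac1{2m}\log\mathbb E_{U\in G_A}\,e^{2m\langle Uv,v\rangle}\Big)^{1/2}.$$

*Proof.* Put $v=(f-f_0)/\sqrt{1-f_0^2}$. Where $|f_0|=1$ we have $f=f_0$ almost surely, and we set $v=0$. Then $v$ is $G$-invariant and $v_0=0$. Also $\|v\|\le1$, since the variance of $f$ on a $G_A$-orbit is at most $1-f_0^2$.

Let $P$ be the law of $2m$ samples with target $Uf$, for a single Haar-random $U$. Let $Q$ be the law of $2m$ samples with target $f_0$. The one-sample likelihood ratio $L_U=(1+y\,Uf)/(1+yf_0)$ satisfies $\mathbb E_Q L_UL_{U'}=1+\langle Uv,U'v\rangle$. Therefore

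$$\mathrm{KL}(P\|Q)\le\log\mathbb E_Q(dP/dQ)^2\le\log\mathbb E_U e^{2m\langle Uv,v\rangle}.$$

Let $\hat f_s$ be the posterior mean of $Uf$ after $s$ samples. This is a martingale starting at $f_0$, so $\mathbb E\|\hat f_s-f_0\|^2$ is nondecreasing in $s$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(P\|Q)\ge\frac12\sum_{s<2m}\mathbb E\|\hat f_s-f_0\|^2\ge\frac m2\,\mathbb E\|\hat f_m-f_0\|^2 .$$

An equivariant algorithm has the same expected error for every target $Uf$. That error is therefore at least the Bayes error $(1-\mathbb E|\hat f_m|)/2$, which is at least $\mathrm{err}_0-\frac12\mathbb E\|\hat f_m-f_0\|$. □

Next we need the entropic Brascamp–Lieb inequality of [5, 3]. We include its proof in the form that we use. For a law $\mu$ on $SO(N)$, write $\mathrm{KL}(\mu)$ for its divergence from Haar measure. Write $\mathrm{KL}_W(\mu)$ for the divergence between the laws of the restriction $U|_W$ under $\mu$ and under Haar measure.

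**Lemma 3.5.** *Let $\mu$ have a positive continuous density, and let $W$ be a random subspace with $\mathbb E P_W\preceq\alpha I$. Then $\mathbb E\,\mathrm{KL}_W(\mu)\le2\alpha\,\mathrm{KL}(\mu)$.*

*Proof.* Use the bi-invariant Frobenius metric, and identify gradients with skew matrices $Z$ through the curves $Ue^{\epsilon Z}$. Let $\varphi$ be the density after running the heat flow for some time. Let $\varphi_W$ be its average over right multiplication by $SO(W^\perp)$. This is the density of $U|_W$, and it also follows the heat flow.

Put $\psi=\log\varphi_W$. Both $\Delta\psi$ and $\|\nabla\psi\|^2$ depend only on $U|_W$. So the Fisher information of $\varphi_W$ is

$$I(\varphi_W)=\int\varphi\|\nabla\psi\|^2=-\int\varphi\,\Delta\psi=\int\varphi\,\langle\nabla\log\varphi,\nabla\psi\rangle .$$

Let $\Pi_W$ project onto the orthogonal complement of $\mathfrak{so}(W^\perp)$. Since $\Pi_W\nabla\psi=\nabla\psi$, Cauchy–Schwarz gives $I(\varphi_W)\le\int\varphi\|\Pi_W\nabla\log\varphi\|^2$. For skew $Z$, we have $\mathbb E\|\Pi_WZ\|^2\le2\,\mathbb E\|ZP_W\|^2\le2\alpha\|Z\|^2$. Hence $\mathbb E I(\varphi_W)\le2\alpha I(\varphi)$. Divergence is the time integral of Fisher information along the heat flow, which finishes the proof. □

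The key step is a Bernstein-type bound on the overlap that does not depend on the degree of $v$. We replace $v$ by a normalized Hessian. Once the image of the base point is known, the overlap is then quadratic in $U$.

**Lemma 3.6.** *In the Gaussian setting with $n\ge4$, let $v$ be $G$-invariant with $v_0=0$ and $\|v\|\le1$. If $\mu$ has a positive continuous density on $G_A$ and $t=\mathrm{KL}(\mu)$, then*

$$\mathbb E_{U\sim\mu}\langle Uv,v\rangle\le\frac{\sqrt{8t}+16t/D}{n-2}.$$

*Proof.* Condition on $\sum_i x_i$ and $\|\boldsymbol x\|$. By homogeneity, it suffices to treat a $G$-invariant function $v$ of mean zero and norm one on the unit sphere of $\mathbf 1^\perp$. This sphere has dimension $\ell=n-2$. Since $G$ fixes no nonzero vector of $\mathbf 1^\perp$, the function $v$ has no harmonic of degree one.

*The Hessian field.* A spherical harmonic $p$ of degree $d\ge2$ has Laplace eigenvalue $\Lambda=d(d+\ell-1)>\ell$. By Bochner's formula, the trace-free part of its Hessian has squared $L^2$ norm $\Lambda(\Lambda-\ell)(1-1/\ell)\|p\|^2$, and different degrees give orthogonal fields. Rescaling each degree therefore gives an isometry into trace-free symmetric tensor fields, and this isometry commutes with orthogonal maps.

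Let $\Psi$ be the image of $v$. For uniform $\theta$ on the sphere,

$$\mathbb E\|\Psi(\theta)\|^2=1,\qquad\Psi(g\theta)=g\Psi(\theta)g^\top,\qquad\langle Uv,v\rangle=\mathbb E\langle U\Psi(\theta)U^\top,\Psi(U\theta)\rangle .$$

Diagonalize measurably as $\Psi(\theta)=\sum_{j=1}^{\ell}\lambda_j\xi_j\xi_j^\top$, where the $\xi_j$ form an orthonormal basis of the tangent space and $\sum_j\lambda_j=0$.

Draw $U\sim\mu$ independently of $\theta$, and put $\theta'=U\theta$. Write $\lambda_k',\xi_k'$ for the eigenvalues and eigenvectors at $\theta'$, and define

$$s_{jk}=\ell\,\mathbb E\big[\langle U\xi_j,\xi'_k\rangle^2\,\big|\,\theta,\theta'\big],\qquad \omega_{jk}=\tfrac12(s_{jk}-1-\log s_{jk}).$$

The inequality $s-1-\log s\ge (s-1)^2/(2\max\{1,s\})$ implies $|s_{jk}-1|\le2\sqrt{\omega_{jk}}+4\omega_{jk}$. Since $\Psi$ is trace-free,

$$\ell\,\mathbb E_\mu\langle Uv,v\rangle=\mathbb E\sum_{j,k}\lambda_j\lambda_k'(s_{jk}-1)\le\mathbb E\sum_{j,k}|\lambda_j\lambda'_k|\big(2\sqrt{\omega_{jk}}+4\omega_{jk}\big). \tag{3}$$

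*Passing to divergences.* Let $t_j$ be the divergence of the law of $U\xi_j$, given $(\theta,\theta')$, from the uniform law on unit tangent vectors at $\theta'$. Multiply $U\xi_j$ by an independent $\chi_\ell$ variable. The result has divergence $t_j$ from a standard Gaussian, and its coordinates in the basis $(\xi_k')$ have second moments $s_{jk}$. Divergence from a product measure is superadditive, and Gaussians maximize entropy for a given second moment. Hence

$$\sum_k\omega_{jk}\le t_j. \tag{4}$$

*The square root term.* Given $(\theta,\theta')$, the matrix $U$ has a conditional law $\mu_{\theta,\theta'}$ on a coset of $SO(\ell)$. Apply Lemma 3.5 to this law and the line through a uniformly chosen $\xi_j$. This gives $\sum_jt_j\le2\,\mathrm{KL}(\mu_{\theta,\theta'})$. By the chain rule, the right side has expectation at most $2t$ for each fixed $\theta$. Using Cauchy–Schwarz twice and then (4),

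$$\mathbb E\sum_{j,k}|\lambda_j\lambda_k'|\sqrt{\omega_{jk}}\le\big(\mathbb E\|\Psi(\theta')\|^2\big)^{1/2}\Big(\mathbb E\Big[\|\Psi(\theta)\|^2\sum_{j,k}\omega_{jk}\Big]\Big)^{1/2}\le\sqrt{2t}. \tag{5}$$

*The linear term.* Choose $(\theta,j)$ with probability weighted by $\lambda_j^2$, and let $W=\mathrm{span}(\theta,\xi_j)$. In terms of uniform $\theta$,

$$\mathbb E P_W=\mathbb E\big[\|\Psi(\theta)\|^2\theta\theta^\top+\Psi(\theta)^2\big].$$

This matrix commutes with $G$, annihilates $\mathbf 1$, and has trace $2$. By (1), its operator norm is at most $2/D$. The chain rule gives $\mathbb E[t_j\mid\theta]\le\mathrm{KL}_W(\mu)$. So (4) and Lemma 3.5 yield

$$\mathbb E\sum_{j,k}\lambda_j^2\omega_{jk}\le4t/D.$$

The point $\theta'$ is also uniform and independent of $U$, and the law of $U^{-1}$ also has divergence $t$. Exchanging the roles of $\theta$ and $\theta'$ gives the same bound with $\lambda_k'^2$ in place of $\lambda_j^2$. Hence $\mathbb E\sum_{j,k}|\lambda_j\lambda'_k|\omega_{jk}\le4t/D$. Insert this and (5) into (3). □

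**Theorem 3.7.** *In the Gaussian setting, for every invariant task and every equivariant algorithm,*

$$\mathrm{adv}(m)\le\frac{3\sqrt m}{n-2}\qquad\text{whenever }\ 1\le m\le\frac{(n-2)D}{64}.$$

*Proof.* Take $v$ from Lemma 3.4. Let $\mu$ have density proportional to $e^{2m\langle Uv,v\rangle}$, and let $t=\mathrm{KL}(\mu)$. By Lemma 3.6 and the bound on $m$,

$$\log\mathbb E_Ue^{2m\langle Uv,v\rangle}=2m\,\mathbb E_\mu\langle Uv,v\rangle-t\le\frac{2m\sqrt{8t}}{n-2}-\frac t2\le\frac{16m^2}{(n-2)^2}.$$

Lemma 3.4 now gives $\mathrm{adv}(m)\le\sqrt{8m}/(n-2)$. □

For a regular action we have $D<\sqrt n$. The advantage is then $O(n^{-1/4})$ all the way up to the threshold.

### 3.3 FCN requires $\Omega(n\log(1+D))$ samples on Boolean inputs

We recall some standard facts [8]. Under the permutations of any $N$ coordinates, functions of Boolean inputs split into irreducible representations of shape $(N-d,d)$, with $0\le d\le N/2$. We call $d$ the *level*. Such a representation has dimension $\binom Nd-\binom N{d-1}$. The sum $L_N=\sum_\tau(1-\tau)$ over transpositions acts on it as the scalar $d(N-d+1)$.

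Our first lemma shows that fixing a few coordinates reveals little about an invariant function. It is related to the sparse reconstruction bound of Galicza and Pete [9].

**Lemma 3.8.** *Let $n\ge4$, and let $v$ be invariant under a transitive group, with $v_0=0$. For $I\subset[n]$, let $w$ be the projection of $v$ onto levels $0$ and $1$ of $\mathrm{Sym}([n]\setminus I)$. Then $\|w\|^2\le18|I|\,\|v\|^2/n$.*

*Proof.* The projection preserves the levels of $S_n$, so we may assume that $v$ lies in a single level $d$ of $S_n$. A transitive group fixes no nonzero vector of level one. Thus $d\ge2$, and $L_n$ acts as a scalar $\Lambda\ge2(n-1)$.

Write $L_n=L_N+L'$, where $L'$ collects the transpositions that touch $I$. By transitivity, $\sum_{\tau\ni i}\langle v,(1-\tau)v\rangle=2\Lambda\|v\|^2/n$ for each $i$. Hence $\langle v,L'v\rangle\le2|I|\Lambda\|v\|^2/n$. Also $\langle v,L_Nw\rangle=\langle w,L_Nw\rangle\le n\|w\|^2$. Cauchy–Schwarz for the positive operator $L'\preceq\Lambda$ gives

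$$(\Lambda-n)\|w\|^2\le\langle v,L'w\rangle\le\Lambda\sqrt{2|I|/n}\,\|v\|\|w\|.$$

Since $\Lambda-n\ge\Lambda/3$, the claim follows. □

We combine this with a theorem of Keevash and Lifshitz [15, Theorem 1.9]. Let $B\subset S_N$ have density $e^{-t'}$. Suppose that, for every $k$, prescribing the images of any $k$ points raises its relative density by a factor of at most $4^k$. Then the average $T$ of the elements of $B$ satisfies

$$\|T\|_{\rm op}\le(Ct'/N)^{d/2}\quad\text{on level }d\le\min\{t'/8,\ N/10^5\}. \tag{6}$$

**Lemma 3.9.** *If $v$ is $G$-invariant with $v_0=0$ and $\|v\|\le1$, then $\mathbb P_{\pi\in S_n}[\langle\pi v,v\rangle\ge\epsilon]\le e^{1-cn\epsilon}$ for all $\epsilon>0$.*

*Proof.* Let the event be a nonempty set $A$ of density $e^{-t}$. We must show that $\epsilon\le C(t+1)/n$. Since $\epsilon\le1$, we may assume that $n$ is large and that $t/n$ is below a small constant.

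Prescribe the images of a set $I$ so as to maximize the relative density of $A$ divided by $4^{|I|}$. Comparison with $I=\emptyset$ shows that $|I|\le t$ and that the relative density is $e^{-t'}$ with $t'\le t$. The surviving permutations form a set $\pi_0B$ with $B\subset\mathrm{Sym}([n]\setminus I)$. By maximality, $B$ satisfies the hypothesis of (6), with $N=n-|I|$.

We claim that $\|T\|_{\rm op}\le C(t+1)/n$ on every level $d\ge2$. For $d\le t'/8$, this follows from (6). Otherwise we use the Plancherel bound $\|T\|_{\rm op}^2\le e^{t'}/\dim$.

- For $t'/8<d\le N/10^5$, it is at most $2(e^8d/N)^d\le C/N^2$.
- For $d>N/10^5$, it is at most $Ne^{t'}2^{-N/10^5}\le C/N^2$.

Now $\epsilon\le\langle Tv,\pi_0^{-1}v\rangle$, and both $v$ and $\pi_0^{-1}v$ are invariant under transitive groups. Levels $0$ and $1$ contribute at most $18t/n$ by Lemma 3.8. The other levels contribute at most $C(t+1)/n$. □

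To gain the factor $\log(1+D)$, we must handle sets of permutations much sparser than $e^{-n}$, where (6) gives nothing. We prove the following in Appendix A.

**Lemma 3.10.** *There are absolute constants $\delta,c\in(0,1)$ with the following property. For large $n$ and every $G$-invariant $v$ with $v_0=0$ and $\|v\|=1$,*

$$\mathbb P_{\pi\in S_n}\big[\|\pi v-v\|\le\delta\big]<e^{-cn\log(1+D)}.$$

**Theorem 3.11.** *In the Boolean setting, for every invariant task and every equivariant algorithm:*

1. *$\mathrm{adv}(m)\le C/\sqrt n$ for $m\le cn$.*
2. *$\mathrm{adv}(m)\le C\sqrt{m/(n\log(1+D))}$ for all $m$.*

*Proof.* Integrating the tail in Lemma 3.9 gives $\mathbb E e^{2m\langle\pi v,v\rangle}\le1+Cm/n$ when $m/n$ is below a small constant. Lemma 3.4 then proves part 1.

For part 2, we may assume that $n$ is large. We average independent runs, in the manner of Croot and Sisask [7]. The mean predictor $\bar h=\mathbb Eh_S$ is $G$-invariant, because $gS$ and $S$ have the same law. Put $\sigma=\|\bar h-\bar h_0\|\le1$. Error is affine in the predictor, so $\mathrm{adv}(m)\le\sigma/2$. Assume $\sigma>0$.

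Let $r=\lceil8/(\delta\sigma)^2\rceil$. Let $\tilde h_S$ be the average of $r$ runs on disjoint parts of a dataset $S$ of size $rm$. For an independent uniform permutation $\pi$, equivariance gives

$$\mathbb E\|\tilde h_{\pi S}-\pi\bar h\|^2=\mathbb E\|\tilde h_S-\bar h\|^2\le1/r .$$

By exchangeability, the inputs of $\pi S$ are independent of $\pi$. Fix a value of these inputs for which the conditional expectation is at most $1/r$. Only the labels remain free, so $\tilde h_{\pi S}$ takes at most $2^{rm}$ values. By Markov's inequality, for at least half of all $\pi$, the function $\pi\bar h$ is within $\sqrt{2/r}$ of one of these values.

Some set of permutations of density at least $2^{-rm-1}$ therefore has $\|\pi\bar h-\pi'\bar h\|\le\sqrt{8/r}\le\delta\sigma$ for all its members $\pi,\pi'$. Translate this set to contain the identity, and apply Lemma 3.10 to $v=(\bar h-\bar h_0)/\sigma$. We get $(rm+1)\log2\ge cn\log(1+D)$, and so $\sigma^2\le Cm/(n\log(1+D))$. □

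### 3.4 Both thresholds are optimal for every group

We use two known results. First, the signs of a polynomial of bounded degree in $p$ parameters form a class of VC dimension $O(p)$ [10]. Second, a finite group with an irreducible representation of degree $D\ge2$ has a proper subgroup of index at most $CD^2$ [22, Corollary 5]. The latter depends on the classification of finite simple groups.

**Theorem 3.12.** *Let $G$ be any group of sufficiently large order $n$, acting regularly. There are noiseless invariant tasks with $\mathrm{err}_0\ge1/15$ such that:*

1. *on Gaussian inputs, an $O(n)$-equivariant algorithm has expected error at most $C\sqrt{nD/m}$;*
2. *on uniform Boolean inputs, an $S_n$-equivariant algorithm has expected error at most $C\sqrt{n\log(1+D)/m}$.*

*Proof.* By Lemma 3.1, it suffices to place each target in a class of the stated VC dimension that is closed under the stated group.

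For part 1, take a nonzero real $G$-invariant subspace $V\subset\mathbf 1^\perp$ of dimension at most $2D<n-1$. Label $\boldsymbol x$ by whether $\|P_V\boldsymbol x\|^2/\|P_{\mathbf 1^\perp}\boldsymbol x\|^2$ exceeds its median $a$. The label is independent of the sum and norm of $\boldsymbol x$, so $\mathrm{err}_0=1/2$. The target lies in the class $\mathrm{sign}(\|B\boldsymbol x\|^2-a\|\boldsymbol x\|^2+\langle \boldsymbol u,\boldsymbol x\rangle^2)$, with $B\in\mathbb R^{2D\times n}$ and $\boldsymbol u\in\mathbb R^n$. This class has VC dimension $O(nD)$.

For part 2 with $D\ge2$, take a proper subgroup $H$ of index $K\le CD^2$. Since $G$ is nonabelian, we may take $H$ nontrivial. The function $f_H$ has at most $K^n$ images under $S_n$, and Lemma 3.3 bounds its baseline error.

If $D=1$, take a nontrivial one-dimensional character $\chi$. Put $Z=n^{-1/2}\sum_gx_g\chi(g)$ and use the label $\mathrm{sign}(|Z|^2-1)$. It lies in the class $\mathrm{sign}(\langle \boldsymbol u,\boldsymbol x\rangle^2+\langle \boldsymbol u',\boldsymbol x\rangle^2-1)$, which has VC dimension $O(n)$. Condition on any value of $\sum_gx_g$ of magnitude at most $n^{2/3}$. By the central limit theorem for sampling without replacement [12], $Z$ is asymptotically a standard real Gaussian if $\chi^2=1$, and a standard complex Gaussian otherwise. In both cases $\mathrm{err}_0\ge0.3$ for large $n$. □

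## 4 Examples

In this section, we evaluate the thresholds for several groups. To *learn* a task means to beat its baseline by a fixed constant. We consider tasks whose Bayes error is below the baseline by a larger constant.

**Cyclic and dihedral groups.** Here $D=1$. For every invariant task, the advantage of an FCN is $O(n^{-1/2})$ up to $cn$ samples, in both settings.

**Coset tasks.** Let $|H|\ge2$ and $K=[G:H]\ge2$. Suppose the target is unchanged by permuting the cosets and by permuting coordinates within a coset. This holds for coset equality and coset majority. The larger symmetry group $S_{|H|}\wr S_K$ has irreducible components of dimensions $1$, $K-1$ and $n-K$, so its minimal degree is $K-1$.

Every such task needs $\Omega(nK)$ samples on Gaussian inputs and $\Omega(n\log K)$ samples on Boolean inputs. The Boolean bound is attained by Lemma 3.1, since the Bayes classifier has at most $K^n$ images under $S_n$.

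In particular, take the dihedral group and its flip subgroup, as in [16]. A G-CNN learns coset majority from $O(1)$ samples. An FCN needs $\Omega(n\log n)$ samples on uniform inputs, and $\Omega(n^2)$ on Gaussian inputs under SGD.

**Graph properties.** Relabelling $k\ge5$ vertices permutes the $n=\binom k2$ possible edges, with $D=k-1$. On Erdős–Rényi graphs, an FCN therefore needs $\Omega(k^2\log k)$ samples to predict *any* graph property a constant better than the edge count does. With Gaussian edge weights, SGD needs $\Omega(k^3)$ samples.

**Quasirandom groups.** The regular action of $\mathrm{PSL}_2(q)$ has $D\ge(q-1)/2\ge cn^{1/3}$ for prime $q\ge5$ [11]. On Gaussian inputs, every invariant task needs $\Omega(n^{4/3})$ samples. On Boolean inputs, $O(n\log n)$ samples always suffice for some equivariant algorithm, because the Bayes classifier has at most $n!$ images. So all invariant Boolean tasks over these groups have the same equivariant sample complexity, $\Theta(n\log n)$.

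## 5 Discussion

The sample cost of ignoring a symmetry is present in every invariant task that the baseline does not already solve. Its smallest possible value is determined by the minimal degree of the group. The following points mark the limits of these results.

- **The input assumption cannot simply be dropped.** In the main experiments of [16], positive examples are uniform among vectors constant on cosets. Then $O(\log n)$ positive examples reveal the cosets to a permutation equivariant algorithm. The quadratic scaling measured there is thus not a consequence of permutation equivariance, and our theorems do not cover that distribution.
- **Optimality is among equivariant algorithms.** The upper bounds use empirical risk minimization. A particular FCN may need more samples.
- **Part of the Boolean learning curve remains open.** Between $cn$ and $cn\log(1+D)$ samples, we bound the advantage only by a small constant. We do not know whether it tends to zero throughout that range.

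## A Proof of Lemma 3.10

We use two published results.

- **Detectability lemma** [2, Lemma 2]. Let $\Pi_1,\dots,\Pi_p$ be orthogonal projections, each commuting with all but $q$ of the others. If $\|v\|=1$ and $\varphi=\Pi_p\cdots\Pi_1v$, then $\sum_i\|\varphi-\Pi_i\varphi\|^2\le q^2(1-\|\varphi\|^2)$.
- **Aldous' spectral gap theorem** [4]. Let a graph on a vertex set $R$ have Laplacian gap $\lambda>0$, and let $\tau_e$ transpose the ends of the edge $e$. In any unitary representation of $\mathrm{Sym}(R)$, the sum $\sum_e\|\tau_e\varphi-\varphi\|^2$ is at least $2\lambda$ times the squared distance from $\varphi$ to the invariant vectors.

Set $c_1=2\cdot10^{-9}$, $\eta=c_1/6$ and $D_0=e^{8/\eta}$. Choose $c\le\eta^2/16$ with $c\log(1+D_0)\le\eta$. The constant $\delta$ is chosen last.

Let $X=\{\pi:\|\pi v-v\|\le\delta\}$ and $t=cn\log(1+D)$. Suppose for contradiction that $|X|\ge n!\,e^{-t}$. Then also $|X|\ge n!\,n^{-n/100}$. Note that $X=X^{-1}$, and that a product of $k$ elements of $X$ moves $v$ by at most $k\delta$. We will show that $v$ is almost symmetric in most coordinates, which contradicts Lemma 3.8.

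**Step 1: there are at least $n/9$ disjoint 3-cycles generating a group $Z\subset X^{16}$.**

A *pattern* is a set $R\subset[n]$ together with a pair of distinct values $\{u_i,u_i'\}$ for each $i\in R$. It is *shattered* if every choice of one value from each pair is the restriction to $R$ of a member of $X$.

Any family of functions shatters at least as many patterns as it has members (cf. [14]). To see this, split the family by its value at one coordinate and apply induction to each part. A pattern on the other coordinates that is shattered by $k$ parts gives $1+\binom k2\ge k$ patterns shattered by the whole family.

At most $2^nn^{0.9n}<|X|$ patterns have $|R|\le0.45n$, so some shattered pattern has $|R|>0.45n$. Its $2|R|$ values are all distinct, since permutations are injective.

Some left coset of $\mathrm{Sym}(R)$ contains at least $|R|!\,n^{-n/100}\ge n^{0.43n}$ elements of $X$, so $X^2\cap\mathrm{Sym}(R)$ is at least this large. At most $2^nn^{n/3}$ permutations move $n/3$ points or fewer. Thus some $h\in X^2\cap\mathrm{Sym}(R)$ moves more than $n/3$ points. Taking alternate points along its cycles gives $R_0\subset R$ with $|R_0|\ge n/9$ and $h(R_0)\cap R_0=\emptyset$.

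For $E\subset R_0$, choose $a_E\in X$ that sends $i$ to $u_i'$ for $i\in E$, and to $u_i$ for $i\in R\setminus E$. Put $\tau_E=\prod_{i\in E}(u_i\ u_i')$ and $h_0=a_\emptyset ha_\emptyset^{-1}$. The permutation $h_0$ sends $u_i$ to $u_{h(i)}$ and fixes every $u_i'$. Since $a_E$ and $\tau_Ea_\emptyset$ agree on $R$,

$$a_Eha_E^{-1}h_0^{-1}=\tau_E\,h_0\tau_Eh_0^{-1}=\prod_{i\in E}\gamma_i,\qquad\gamma_i=(u_i\ u_i')(u_{h(i)}\ u_i').$$

The $\gamma_i$ with $i\in R_0$ are disjoint 3-cycles, and each such product lies in $X^8$. Every element of $Z=\langle\gamma_i\rangle$ is a product of two of them.

**Step 2: part of $X^2$ moves sets almost as a block shuffle does.**

For a partition of $[n]$ into blocks, let $Y$ be the group of permutations that preserve each block. We find a partition, a union of blocks $J$, and a nonempty set $A\subset X^2\cap Y$ with the following properties.

(a) $|J|\le\eta n$, and at most $D^{1/4}$ blocks lie outside $J$.

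(b) For all $S,S'\subset[n]$, we have $\mathbb P_{a\in A}[aS=S']\le e^{\eta n}\,\mathbb P_{y\in Y}[yS=S']$.

If $D\le D_0$, then $t\le\eta n$. In this case take a single block, $J=\emptyset$ and $A=X$.

Otherwise, choose the partition and $\pi\in X$ to maximize $|X\cap\pi Y|/|Y|^{1-\eta}$, and put $A=\pi^{-1}X\cap Y$. The stabilizer $Y_S$ of $S$ in $Y$ is the group of a finer partition. The set $\{y\in Y:yS=S'\}$ is empty or a left coset of $Y_S$. Maximality gives $\mathbb P_a[aS=S']\le[Y:Y_S]^{\eta-1}$. This proves (b), because $[Y:Y_S]\le2^n$.

Comparison with the one-block partition gives $\log[S_n:Y]\le t/\eta$. Let $J$ be the union of the blocks smaller than $nD^{-1/4}$. Summing over blocks $B$,$$t/\eta\ge\log[S_n:Y]\ge\sum_B|B|\log\frac n{|B|}-n\ge\frac{|J|\log D}4-n.$$

So $|J|\le(8c/\eta+4/\log D_0)\,n\le\eta n$, which proves (a).

**Step 3: boundedly many conjugates of $Z$ cross every balanced cut.**

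Call $S$ *balanced* if $n/20\le|S|\le19n/20$. Let $p_i$ be the density of $S$ in the block containing $i$, and put $V(S)=\sum_ip_i(1-p_i)$.

Let $Q$ project $\mathbb R^n$ onto the mean-zero vectors that are constant on $J$ and on each block outside $J$. If $D\le D_0$, then $Q=0$. Otherwise $Q$ has rank at most $D^{1/4}$, and (1) gives

$$\mathbb E_{g\in G}\|QgQg^{-1}\|^2=\mathrm{tr}\big(Q\,\mathbb E_g[gQg^{-1}]\big)\le D^{-1/2}\le1/4 .$$

In both cases we can fix $g\in G$ with $\|Q+gQg^{-1}\|_{\rm op}\le1+\|QgQg^{-1}\|_{\rm op}\le3/2$.

For balanced $S$, the centered indicator $z$ has $\|z\|^2\ge19n/400$. Moreover, $V(S)\ge\|z\|^2-\|Qz\|^2-|J|/4$. At least one of $\|Qz\|^2$ and $\|Qg^{-1}z\|^2$ is at most $\frac34\|z\|^2$. Therefore

$$\max\{V(S),V(g^{-1}S)\}\ge n/200. \tag{7}$$

Choose one pair from the support of each $\gamma_i$. These pairs form a matching $M$ that covers at least $2n/9$ points. By transitivity, some 30 translates of $M$ under $G$ leave at most $(7/9)^{30}n\le n/1000$ points uncovered. Let $\Gamma_0$ be their union, a graph of maximum degree at most 30.

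Suppose $V(S)\ge n/200$. Form a random set by including each $i$ independently with probability $p_i$. An edge at $i$ is cut with probability at least $p_i(1-p_i)$. So the expected number of cut edges of $\Gamma_0$ is at least $\frac12(n/200-n/4000)\ge n/500$. By the bounded differences inequality, fewer than $n/1000$ edges are cut with probability at most $e^{-c_1n}$.

Now condition the random set to have the same size as $S$ in every block. It then has the law of $yS$ for uniform $y\in Y$. Each prescribed size is the mode of its binomial distribution. By (a), the conditioning event therefore has probability at least

$$\prod_B(|B|+1)^{-1}\ge(n+1)^{-D^{1/4}}2^{-\eta n}\ge e^{-2\eta n}.$$

By (b), the set $aS$ cuts fewer than $n/1000$ edges with probability at most $e^{(3\eta-c_1)n}=e^{-c_1n/2}$.

Draw $s=\lceil2/c_1\rceil$ independent elements $a_k\in A$. All of them fail for a given such $S$ with probability at most $e^{-n}<2^{-n}$. So some choice of the $a_k$ works for every $S$ with $V(S)\ge n/200$. Let $\Gamma$ be the union of the graphs $a_k^{-1}\Gamma_0$ and $ga_k^{-1}\Gamma_0$. By (7), at least $n/1000$ edges of $\Gamma$ leave each balanced set.

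The graph $\Gamma$ is a union of $r=60s$ matchings $b_1M,\dots,b_rM$. Each $b_j$ lies in $GX^2G$, so it moves $v$ by at most $2\delta$. Hence every element of $Z_j=b_jZb_j^{-1}$ moves $v$ by at most $20\delta$.

**Step 4: $v$ is almost symmetric in most coordinates.**

Let $I$ be a largest set of size at most $19n/20$ with at most $|I|/1000$ outgoing edges in $\Gamma$. The empty set qualifies, so $I$ exists. It cannot be balanced, so $|I|<n/20$.

Let $R'=[n]\setminus I$. Every nonempty $S\subset R'$ with $|S|\le|R'|/2$ sends more than $|S|/1000$ edges to $R'\setminus S$, since otherwise $I\cup S$ would contradict maximality. By Cheeger's inequality, the induced graph $\Gamma[R']$ has Laplacian gap $\lambda\ge10^{-6}/(2r)$.

For each generating 3-cycle $\gamma$ of each $Z_j$, let $\Pi_\gamma=(1+\gamma+\gamma^2)/3$. Each of these projections commutes with all but $3r$ of the others. Their product over the generators of $Z_j$ is the average $P_j$ over $Z_j$.

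Put $\varphi=P_r\cdots P_1v$. Then $\|\varphi-v\|\le20r\delta$, and the detectability lemma gives

$$\sum_\gamma\|\varphi-\Pi_\gamma\varphi\|^2\le360r^3\delta .$$

Among any three bits, two are equal. So a function of Boolean inputs that is fixed by $\gamma$ is fixed by every permutation of the support of $\gamma$. If the edge $e$ was chosen from $\gamma$, it follows that $\|\tau_e\varphi-\varphi\|\le2\|\varphi-\Pi_\gamma\varphi\|$. By Aldous' spectral gap theorem, $v$ is within

$$20r\delta+\sqrt{720r^3\delta/\lambda}$$

of a $\mathrm{Sym}(R')$-invariant function. Since $r$ is an absolute constant, this is less than $0.3$ for a small absolute $\delta$.

On the other hand, Lemma 3.8 shows that the projection of $v$ onto the $\mathrm{Sym}(R')$-invariant functions has squared norm at most $18/20$. The distance is therefore at least $\sqrt{1/10}>0.3$. This contradiction proves the lemma. □
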